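# A Short Regret Analysis of Median-Based Bandit Algorithms under Probabilistic Unbounded Attack

Claude

*Autonomous unpublished manuscript*

## Abstract

Guan et al. (2020) proved that two median-based algorithms, med-E-UCB and med-$\epsilon$-greedy, have $\mathcal O(\log T)$ regret when each reward is replaced by an arbitrary value with a fixed probability. We give a short, self-contained proof of their theorems. The key observation is that the confidence bonus never needs to cover the estimation error, because the prescribed exploration already keeps each sample median on the correct side of a fixed threshold. One biased random walk per arm then gives a pathwise bound on the regret. Its expectation is the pseudo-regret bound, and Markov's inequality turns it into the high-probability bound. The algorithms are unchanged and the constants improve. For med-E-UCB, the density assumption and the conditions on the size of the bonus are no longer needed.

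## 1 Introduction

In a stochastic bandit problem, a player learns which arm is best from the rewards it observes. How much it can learn from tampered rewards depends on what limits the attacker. Three limits are common.

- Every reward may be chosen adversarially, but within a bounded range (Auer et al. 2002b).
- The total size of the perturbations is subject to a budget (Lykouris, Mirrokni, and Paes Leme 2018).
- Each round is attacked only with a fixed probability (Altschuler, Brunel, and Malek 2019; Kapoor, Patel, and Kar 2019).

Guan et al. (2020) study the third model with no restriction on the attack values. Their main theorem states that med-E-UCB, a median-based UCB rule with logarithmically many forced pulls, has logarithmic pseudo-regret. They also give a high-probability version, and both kinds of bound for med-$\epsilon$-greedy.

Their proof of the main theorem treats the bonus as a confidence radius. It bounds the fraction of attacked samples, places the observed median between two clean order statistics, and proves concentration for those statistics. It then uses a density lower bound to compare their deviations with the bonus, and sums over the round and two sample sizes. The high-probability version needs a further argument. We show that these steps can be avoided.

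### 1.1 Our Contributions

- **A shorter proof of the main theorem.** We compare each median with a single threshold that depends on neither the round nor the sample size. The proof consists of a random-walk estimate, a count of the forced pulls, and one comparison of indices (Appendices A and B).
- **One estimate for all four theorems.** The high-probability bound for med-E-UCB takes one more application of Markov's inequality. The same random walk handles med-$\epsilon$-greedy, without Bernstein's inequality. The only outside results we use are the inequalities of Markov and Ville.
- **Stronger statements.** For med-E-UCB the reward distributions may have atoms, and every bonus parameter $\omega\ge0$ is allowed. The bonus term in the regret shrinks by a factor of four, and the high-probability bound holds for all horizons at once.

### 1.2 Related Works

**Median-based robust algorithms.** The indicator that a sample is either attacked or lies beyond a quantile is taken from Altschuler, Brunel, and Malek (2019, Appendix B.1 of the arXiv version). They use it to obtain shrinking confidence intervals for best-arm identification. We need it at only one threshold. Supermartingale bounds that are uniform in the sample size are standard; see Howard and Ramdas (2022) for quantiles. Niss and Tewari (2020), Basu, Maillard, and Mathieu (2022), and Agrawal et al. (2023) bound regret under unbounded contamination for other algorithms, under sub-Gaussian, moment, or Gaussian assumptions. We know of no proof of the theorems of Guan et al. other than the original.

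**Forced exploration.** The principle that enough exploration makes later mistakes summable underlies the $\epsilon$-greedy analysis of Auer, Cesa-Bianchi, and Fischer (2002a). That paper also contains the usual count of pulls made while the bonus exceeds a gap, which we reuse. The closest argument to ours is Theorem 1 of Vakili, Liu, and Zhao (2013), for a greedy rule based on the means of the exploration samples alone. Cowan and Katehakis (2015) give almost-sure results for forcing policies. Gupta, Sethi, and Agrawal (2026) observe that forcing alone yields the guarantees of their optimistic policy. Our contribution is to show that this principle applies to med-E-UCB with its original parameters and replaces the whole confidence-interval analysis.

## 2 Problem Formulation

There are $K\ge2$ arms. Arm $i$ has CDF $F_i$ and mean $\mu_i$, and a unique arm $i^*$ has the largest mean $\mu^*$. Put $\Delta_j=\mu^*-\mu_j$, and let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest of these gaps over $j\ne i^*$.

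As usual, we draw each arm's outcomes in advance (Lattimore and Szepesvári 2020, Section 4.6). Arm $i$ carries i.i.d. pairs $(\tilde X_{i,n},D_{i,n})_{n\ge1}$, where $\tilde X_{i,n}\sim F_i$ is the clean reward and $D_{i,n}\sim\mathrm{Bernoulli}(\rho)$ indicates an attack. The $n$th pull of arm $i$ reveals

$$
X_{i,n}=\tilde X_{i,n}+D_{i,n}\,\eta_{i,n}.
$$

The attack values $\eta_{i,n}$ are arbitrary random variables and may depend on everything else. The player's exploration coins are independent of all the pairs. Ties between arms may be broken in any way.

Let $I_t$ be the arm pulled in round $t$, and let $T_i(t)$ be the number of pulls of arm $i$ in rounds $1,\dots,t$. The regret and the pseudo-regret are

$$
R_T=\mu^*T-\sum_{t=1}^T\mu_{I_t}=\sum_{j\ne i^*}\Delta_jT_j(T),\qquad \bar R_T=\mathbb E R_T.
$$

**Notations:** Write $\theta_p(F)=\inf\{x:F(x)\ge p\}$ for $0<p<1$. For every CDF $F$ and $X\sim F$,

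$$
\mathbb P(X<\theta_p(F))\le p,\qquad \mathbb P(X>\theta_p(F))\le1-p. \tag{1}
$$

The sample median $\mathrm{med}_i(t)$ is $\theta_{1/2}$ of the empirical CDF of $X_{i,1},\dots,X_{i,T_i(t)}$. Any half-line that contains this median contains at least half of these observations. Logarithms are natural unless a base is shown, $\Phi$ is the standard normal CDF, and $\delta\in(0,1)$. Each assumption below supplies a number $s$, and we always write

$$
d=s-\rho.
$$

## 3 Median-based and Exploration-aided UCB

### 3.1 Algorithm Overview

The parameters are $b>0$, $\omega\ge0$, and an integer block length $G\ge2$ with $G\ge Kb\log G$. For $k\ge1$, put $m_k=\lceil b\log(kG)\rceil$. *Window $k$* consists of the $K(m_{k+1}-m_k)$ rounds that follow round $kG$. It assigns $m_{k+1}-m_k$ consecutive rounds to each arm.

**Algorithm 1: med-E-UCB** (Guan et al. 2020).

1. In the first $Km_1$ rounds, pull every arm $m_1$ times.
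2. In a later round that lies in a window, pull the assigned arm.
3. In any other round $t$, called a *UCB round*, pull an arm maximizing
$$
\mathrm{med}_i(t-1)+\sqrt{\frac{\omega\log t}{T_i(t-1)}}.
$$

Pulls made in steps 1 and 2 are called *forced*.

### 3.2 Analysis of Regret

We keep only the separation part of the original assumption.

**Assumption 1.** For some $s\in(0,\frac12)$ and every $j\ne i^*$,

$$
g_j:=\theta_{\frac12-s}(F_{i^*})-\theta_{\frac12+s}(F_j)>0.
$$

The next lemma is the only place where attacks enter the analysis.

**Lemma 1 (Last exit of the median).** *Let $\rho<s<\frac12$. Let $H_i$ be an open or closed half-line with $\mathbb P(\tilde X_{i,1}\in H_i)\le\frac12-s$. There is a random variable $N_i\in\{0,1,\dots,\infty\}$, determined by the pairs $(\tilde X_{i,n},D_{i,n})_{n\ge1}$, such that:*

*(a) whatever the attack values, $\mathrm{med}_i(t)\notin H_i$ whenever $T_i(t)>N_i$;*

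*(b) $\mathbb P(N_i\ge m)\le(1-2d^2)^m$ for every real $m\ge0$.*

The main theorem and its high-probability version follow.

**Theorem 1.** *Let Assumption 1 hold with $\rho<s$, and let $b\ge2/d^2$ and $\omega\ge0$. For every $T\ge G$, med-E-UCB satisfies*

$$
\bar R_T\le\sum_{j\ne i^*}\Delta_j\left(b\log(2T)+\frac{\omega\log T}{g_j^2}+2\right).
$$

**Theorem 2.** *Under the same hypotheses, with probability at least $1-\delta$, simultaneously for all $T\ge G$,*

$$
R_T\le\sum_{j\ne i^*}\Delta_j\left(b\log(2T)+\frac{\omega\log T}{g_j^2}+1+\frac1\delta\right).
$$

These bounds imply Theorems 1 and 2 of Guan et al. term by term. The original bounds have $4\omega$ in place of $\omega$, and their additive constants are, respectively,

$$
2+\frac{2\pi^2}{3}\qquad\text{and}\qquad e\Big(\frac{bK}{2\delta}\Big)^{1/4}+\frac{2K}{\delta}+3+\frac{\pi^2}{3}.
$$

In addition to our hypotheses, the original theorems require differentiable CDFs with density at least $l$ on intervals of length $\xi$ next to the quantiles. They also require $b\ge\omega/\xi^2$, together with $\omega\ge2/l^2$ for the first theorem and $\omega\ge3.5/l^2$ for the second.

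**Corollary 1.** *Let arm $i$ have law $\mathcal N(\mu_i,\sigma^2)$, and let $\rho<s<\Phi(\frac{\Delta_{\min}}{2\sigma})-\frac12$. If $b\ge2/d^2$ and $\omega\ge0$, then med-E-UCB has $\bar R_T=\mathcal O(\log T)$. With probability at least $1-\delta$, it has $R_T=\mathcal O(\log T+1/\delta)$.*

The choice $s=\Phi(\frac{\Delta_{\min}}{4\sigma})-\frac12$ recovers the original Gaussian corollary.

## 4 Median-based $\epsilon$-greedy

### 4.1 Algorithm Overview

This algorithm explores at random times. It has one parameter $c>0$, and we put $t_0=K\lceil c\rceil$.

**Algorithm 2: med-$\epsilon$-greedy** (Guan et al. 2020).

1. In the first $t_0$ rounds, pull every arm $\lceil c\rceil$ times.
2. In each round $t>t_0$, independently with probability $cK/t$, *explore* by pulling a uniformly random arm. Otherwise make a *greedy* pull of an arm maximizing $\mathrm{med}_i(t-1)$.

### 4.2 Analysis of Regret

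**Assumption 2.** For some $s\in(0,\frac12)$ and $x_0\in\mathbb R$, we have $F_{i^*}(x_0)\le\frac12-s$ and $F_j(x_0)\ge\frac12+s$ for every $j\ne i^*$.

**Theorem 3.** *Let Assumption 2 hold with $\rho<s$, and let $c\ge1/d^2$. For every $T\ge1$, med-$\epsilon$-greedy satisfies*

$$
\bar R_T\le\sum_{j\ne i^*}\Delta_j\Big(c\log T+\frac{3c}{2}\Big)+K\lceil c\rceil\Delta_{\max}.
$$

**Theorem 4.** *Under the same hypotheses, for each $T\ge1$, with probability at least $1-\delta$,*

$$
R_T\le\sum_{j\ne i^*}\Delta_j\big(2c\log T+\lceil c\rceil\big)+\frac{2K\lceil c\rceil\Delta_{\max}}{\delta}.
$$

Under stronger conditions on $c$, Theorems 3 and 4 of Guan et al. state the respective bounds

$$
\sum_{j\ne i^*}\Delta_j(c\log T+2+3c)+2cKe\mu^*
\quad\text{and}\quad
\sum_{j\ne i^*}\Delta_j(2c\log T+2c)+\frac{6\lceil c\rceil^2K^3\mu^*}{\delta}.
$$

Their proofs charge at most $\mu^*$ for a round, so they tacitly assume $\Delta_{\max}\le\mu^*$, that is, nonnegative means. Some such normalization is necessary: subtracting a large constant from all rewards leaves the regret unchanged and makes both expressions negative. Under this normalization, our bounds imply theirs.

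**Corollary 2.** *For the arms and the values of $s$ in Corollary 1, let $c\ge1/d^2$. Then med-$\epsilon$-greedy has $\bar R_T=\mathcal O(\log T)$. With probability at least $1-\delta$, it has $R_T=\mathcal O(\log T+1/\delta)$.*

## 5 Conclusion

Both algorithms are robust for the same reason. Each sample median stays on the correct side of its threshold after a number of samples that has a geometric tail, and logarithmic exploration supplies those samples early enough. The bonus of med-E-UCB enters the proof only through the extra pulls it causes.

# Supplementary Materials

## A Technical Lemmas

We use the inequality of Ville (1939): a nonnegative supermartingale $(M_n)_{n\ge m}$ satisfies $\mathbb P(\exists n\ge m:M_n\ge1)\le\mathbb EM_m$.

**Proof of Lemma 1:** Let $Y_n=1$ if $D_{i,n}=1$ or $\tilde X_{i,n}\in H_i$, and let $Y_n=-1$ otherwise. Define

$$
S_0=0,\qquad S_n=Y_1+\dots+Y_n,\qquad N_i=\sup\{n\ge0:S_n\ge0\}.
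$$

(a) If the median of the first $n$ observations lies in $H_i$, then so do at least half of those observations. Each observation in $H_i$ is either attacked or equal to its clean reward, so it contributes $+1$. Hence $S_n\ge0$ and $n\le N_i$.

(b) The $Y_n$ are i.i.d., and $\mathbb P(Y_n=1)\le\rho+\frac12-s=\frac12-d$. With $a=2d$, this gives $\mathbb EY_n\le-a$, so

$$
\mathbb Ee^{aY_n}\le\cosh a-a\sinh a=1-\int_0^a u\cosh u\,du\le1-2d^2.
$$

Thus $e^{aS_n}$ is a nonnegative supermartingale. For integer $m$, Ville's inequality gives

$$
\mathbb P(N_i\ge m)=\mathbb P(\exists n\ge m:e^{aS_n}\ge1)\le(1-2d^2)^m.
$$

For real $m$, apply this to $\lceil m\rceil$. ∎

The second lemma is deterministic. Its factor $\frac12$ allows for the initialization running into window 1, which rounding can cause.

**Lemma 2.** *Run med-E-UCB with $b>8$.*

*(a) For $T\ge G$, each arm has at most $b\log(2T)+1$ forced pulls up to round $T$.*

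*(b) In every UCB round $t$, each arm satisfies $T_i(t-1)\ge\frac b2\log t$.*

**Proof:** Since $G\ge Kb\log G>16\log2>e$, we have $G>Kb$. Also $m_{k+1}-m_k\le\lceil b\log2\rceil<b$. Each window is therefore shorter than $G$, and the windows are disjoint. The initialization lasts $Km_1<G+K<2G$ rounds, so it can overlap only window 1. This overlap costs each arm fewer than $b$ pulls.

Let $(k-1)G<t\le kG$. Only windows $1,\dots,k-1$ can have begun by round $t$. Together with the initialization, they assign $m_k$ pulls to each arm. For $t=T\ge G$ we have $kG\le2T$, which proves (a). If $t$ is a UCB round, these windows are over and $t>Km_1>Kb>e^2$. Hence

$$
T_i(t-1)\ge m_k-b\ge b\log t-b\ge\tfrac b2\log t.\qquad∎
$$

## B Proof of Theorem 1

Put $x_*=\theta_{\frac12-s}(F_{i^*})$ and $x_j=\theta_{\frac12+s}(F_j)$, so that $g_j=x_*-x_j$. By (1), Lemma 1 applies with $H_{i^*}=(-\infty,x_*)$ and $H_j=(x_j,\infty)$. Lemma 2 applies because $b\ge2/d^2>8$.

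Fix $j\ne i^*$, and let $Z_j$ be the number of integers $t\ge3$ with $\frac b2\log t\le\max(N_{i^*},N_j)$. By Lemma 1(b),

$$
\mathbb EZ_j\le2\sum_{t\ge3}t^{-bd^2}\le2\sum_{t\ge3}t^{-2}\le1. \tag{2}
$$

Suppose arm $j$ is pulled in a UCB round $t\le T$ that $Z_j$ does not count. Every UCB round has $t\ge3$, so Lemma 2(b) gives $T_{i^*}(t-1)>N_{i^*}$ and $T_j(t-1)>N_j$. By Lemma 1(a), the index of $i^*$ is at least $x_*$ and the median of $j$ is at most $x_j$. Since $j$ has the largest index,

$$
x_*\le x_j+\sqrt{\frac{\omega\log T}{T_j(t-1)}},
\qquad\text{so}\qquad
T_j(t-1)\le\frac{\omega\log T}{g_j^2}.
$$

The positive integer $T_j(t-1)$ is different at each such pull, so there are at most $\omega\log T/g_j^2$ of them. Adding the forced pulls and the rounds counted by $Z_j$ gives, on every trajectory and for all $T\ge G$,

$$
T_j(T)\le b\log(2T)+1+\frac{\omega\log T}{g_j^2}+Z_j. \tag{3}
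$$

Multiply by $\Delta_j$, sum over $j\ne i^*$, and take expectations using (2). ∎

## C Proof of Theorem 2

By (2) and Markov's inequality, $\sum_{j\ne i^*}\Delta_jZ_j\le\delta^{-1}\sum_{j\ne i^*}\Delta_j$ with probability at least $1-\delta$. This event does not depend on $T$, and on it (3) gives the claim. ∎

## D Proof of Theorem 3

Apply Lemma 1 with $H_{i^*}=(-\infty,x_0]$ and $H_j=(x_0,\infty)$ for $j\ne i^*$. Let $B_i(t)$ count the exploration pulls of arm $i$ in rounds $u$ with $t_0<u\le t$. It is a sum of independent $\mathrm{Bernoulli}(c/u)$ variables and is independent of $N_i$. Let $W$ be the number of rounds $t>t_0$ with $B_{i^*}(t-1)\le N_{i^*}$.

In a round $t>t_0$ that $W$ does not count, Lemma 1(a) gives $\mathrm{med}_{i^*}(t-1)>x_0$. A greedy pull of $j\ne i^*$ then requires $\mathrm{med}_j(t-1)>x_0$, and hence $1\le T_j(t-1)\le N_j$. Arm $j$ has at most $N_j$ such pulls. Therefore

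$$
R_T\le\sum_{j\ne i^*}\Delta_j\big(\lceil c\rceil+B_j(T)+N_j\big)+\Delta_{\max}W. \tag{4}
$$

We have $\mathbb EB_j(T)\le c\log T$, and Lemma 1(b) gives

$$
\mathbb EN_j\le\sum_{m\ge1}(1-2d^2)^m=\frac1{2d^2}-1\le\frac c2-1.
$$

To bound $\mathbb EW$, condition on $B_{i^*}(t-1)$ and use Lemma 1(b) with $cd^2\ge1$:

$$
\mathbb P\big(N_{i^*}\ge B_{i^*}(t-1)\big)
\le\mathbb E(1-2d^2)^{B_{i^*}(t-1)}
=\prod_{u=t_0+1}^{t-1}\Big(1-\frac{2cd^2}{u}\Big)
\le\prod_{u=t_0+1}^{t-1}\frac{u-2}{u}
=\frac{t_0(t_0-1)}{(t-1)(t-2)}.
$$

The sum of the last expression over $t>t_0$ telescopes to $t_0$, so $\mathbb EW\le K\lceil c\rceil$. Taking expectations in (4) and using $\lceil c\rceil-1\le c$ proves the theorem. ∎

## E Proof of Theorem 4

Put $V_j=T^{-c}\,2^{B_j(T)}$. Then

$$
\mathbb EV_j=T^{-c}\prod_{t_0<u\le T}\Big(1+\frac cu\Big)\le1,
\qquad
B_j(T)=c\log_2T+\log_2V_j\le2c\log T+V_j.
$$

By (4),

$$
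R_T\le\sum_{j\ne i^*}\Delta_j\big(2c\log T+\lceil c\rceil\big)+\Delta_{\max}Q,
\qquad Q=W+\sum_{j\ne i^*}(N_j+V_j).
$$

The estimates of Appendix D give $\mathbb EQ\le K\lceil c\rceil+Kc/2\le2K\lceil c\rceil$. Markov's inequality for $Q$ proves the theorem. ∎

## F Proofs of Corollaries 1 and 2

The condition on $s$ says that $q:=\sigma\Phi^{-1}(\frac12+s)<\Delta_{\min}/2$. For Gaussian arms, $\theta_{\frac12\pm s}(F_i)=\mu_i\pm q$. Hence Assumption 1 holds with $g_j=\Delta_j-2q>0$, and Assumption 2 holds with $x_0=\mu^*-\Delta_{\min}/2$. Theorems 1–4 now give both corollaries. ∎
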